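\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\Dcon}{\stackrel{\textrm{D}}{\rightarrow}}
\newcommand{\dt}{\widetilde{\delta}}
\newcommand{\dhat}{\widehat{\delta}}
\newcommand{\that}{\widehat{\theta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{A counting proof of the expansion and limit law\\
for boundary constrained estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $b$ parameters are constrained to be nonnegative and their true values
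are zero, the minimiser of a loss function is no longer asymptotically normal.
Lee, Bhattacharya and Subba Rao recently expanded this estimator over the
$2^b$ faces of the parameter space, and showed that its limit is a mixture
built from point masses and skew-normal distributions. We give a shorter and
more elementary proof of their result, in full generality. Each face carries
an unconstrained fit, which must pass $b$ sign checks to be the minimiser.
Expanding a square shows that two different faces never fail the same set of
checks. As there are $2^b$ faces and $2^b$ possible sets, exactly one face
fails none. This count replaces the existence theory for the minimiser and
the analysis of its directional derivatives. A single use of Bayes' formula
then gives the joint density on each face and all its marginals.

\noindent\emph{Some key words:} Boundary constraint, First order expansion,
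Pigeonhole principle, Skew-normal distribution.
\end{abstract}

\section{Introduction}\label{sec:intro}

Inequality constraints change the large sample behaviour of an estimator
whenever the population parameter meets some of them with equality. The theory
begun by \cite{chernoff} describes the limit as the projection of a Gaussian
vector onto a cone; see \cite{selfliang}, \cite{geyer} and \cite{andrews}.
\cite{barnabani} found skew-normal terms in the marginals of this projection
when one or two parameters are on the boundary. Recently \cite{lbs} treated
any number of constraints and a general loss. They decompose the minimiser of
a quadratic over the faces of the cone, turn the decomposition into a first
order expansion, and identify the limit as a mixture of point masses and
(truncated) skew-normals. These are their Theorems 2.1, 2.2 and 2.3, and our
purpose is to simplify the proof.

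The substance of the result is a partition property: for every value of the
score, exactly one of $2^b$ systems of linear inequalities holds. Earlier work
on this property comes from two directions.

In statistics it goes back to the one-sided tests of \cite{kudo} and
\cite{nuesch}. The standard argument, which \cite{lbs} follow, starts from the
constrained minimiser. One knows that it exists and is unique, derives the
first-order (Kuhn--Tucker) conditions that it must satisfy, shows that these
conditions are also sufficient, and solves them on each face.

In the theory of linear complementarity the property is a case of the theorem
of \cite{stw}; see \cite{cps}. To study pivoting algorithms,
\cite{stickney} recorded which inequalities fail in each system. This record
is now called the outmap of a unique sink orientation, and \cite{szabo} showed
that such maps are bijections; \citet[Section 4]{gao} review the construction.
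\cite{fearnley} and \cite{gordon} use violations of the outmap property to
certify that a matrix has a nonpositive principal minor. We borrow the outmap
from this literature, and make no claim that its bijectivity is new. It is
usually presented as a consequence of the partition property. Our point is
that in the statistical problem it can be read off a single identity, and can
therefore serve as the starting point.

To see the idea, recall that for an interior parameter the estimator is, to
first order, the solution of $W\delta=-s$, where $s$ is the score and $W$ the
expected Hessian. No analysis is needed to know that this equation can be
solved. Positive definiteness makes $\delta\mapsto W\delta$ injective, and a
count of dimensions makes it surjective. We argue in the same way at the
boundary. Positive definiteness makes the map from a face to its set of failed
inequalities injective, and a count of subsets makes it surjective. In
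particular it takes the value $\emptyset$ exactly once.

Section \ref{sec:closed} gives the decomposition by this argument. It uses no
compactness, limits or feasible directions, and the existence of the minimiser
is one of its conclusions. It also covers ties, and parameters off the
boundary, without a separate step. Section \ref{sec:asym} gives the expansion
and the limit law. Here we condition a Gaussian vector, as \cite{lbs} do, but
we need to do so only once. Sections \ref{sec:near} and \ref{sec:LR} record two
by-products, for parameters near the boundary and for quasi log-likelihood
ratios. Complete proofs are in the appendix. Beyond elementary matrix algebra,
they use only the conditional law of a Gaussian vector and basic facts about
weak convergence.

\section{The sampling properties of the constrained estimator}\label{sec:est}

\subsection{Notation and assumptions}

We keep to the notation of \cite{lbs}. Let $[p]=\{1,\ldots,p\}$,
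$B=\{1,\ldots,b\}$ and $U=[p]\setminus B$. We write $\mathcal{P}(B)$ for the
power set of $B$ and $\triangle$ for symmetric difference. Subscripts select
sub-vectors and sub-matrices, and inequalities between vectors are
coordinatewise. A coordinate keeps its label in $[p]$ whatever the order in
which blocks are displayed. Empty blocks are omitted, and a condition on an
empty block is true. For a symmetric positive definite matrix $M$, and sets
$J,L$ disjoint from $K$, put
\[
M_{JL|K}=M_{JL}-M_{JK}M_{KK}^{-1}M_{KL},\qquad M_{J|K}=M_{JJ|K},\qquad
\|x\|_M^2=x^\top Mx .
\]
The Schur complement $M_{J|K}$ is again positive definite.

The parameter space is $\R_+^b\times\R^{p-b}$, the population parameter is
$\theta_0$, and $\that_L$ is the constrained minimiser of a loss
$\mathcal{L}_n$. Let $s=\nabla\mathcal{L}_n(\theta_0)$, and suppose that
$W=\Ex[\nabla^2\mathcal{L}_n(\theta_0)]$ is positive definite and free of $n$.
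With $\xi=(-\theta_{0,B},0_U)$, the quadratic approximation to the loss and
the set of feasible deviations $\delta=\theta-\theta_0$ are
\[
Q(\delta)=\mathcal{L}_n(\theta_0)+\delta^\top s+\tfrac12\delta^\top W\delta,
\qquad
\mathcal{C}_\xi=\{\delta\in\R^p:\delta_B\geq\xi_B\}.
\]
Let $\dt=-W^{-1}s$, and let $\dhat$ be the minimiser of $Q$ over
$\mathcal{C}_\xi$, which Theorem \ref{thm:blocks} shows to exist and be unique.

\begin{assumption}\label{ass}
(a) $\that_L-\theta_0=\dhat+o_p(n^{-1/2})$.
(b) $\sqrt{n}\,\dt\Dcon N(0,\Sigma)$, where $\Sigma$ is positive definite.
\end{assumption}

Part (a) is the second half of condition (6) of \cite{lbs}, and part (b) is
their Assumption 2.1(b). Their remaining hypotheses will not be needed.

\subsection{Closed form for the minimiser of the quadratic loss}
\label{sec:closed}

This section is deterministic, and $s$ is any vector in $\R^p$. For
$C\subseteq B$ let $A=A_C=B\setminus C$ and $F=F_C=C\cup U$. The fit that holds
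the coordinates in $A$ at the boundary and leaves the others free is
\begin{equation}\label{eq:fit}
\delta^{(C)}=(\xi_A,\delta^{F}),\qquad
\delta^{F}=-W_{FF}^{-1}(s_F+W_{FA}\xi_A).
\end{equation}
It need not be feasible. We attach to it the vector
\begin{equation}\label{eq:z}
z^C=\delta^{(C)}-\xi+W(\dt-\delta^{(C)}).
\end{equation}
Combining a fit with its residual score in this way is a familiar device; see
the normal map of \cite{robinson} and the augmented estimator of \cite{zhou}.
All the algebra that the three theorems require is in the next lemma.

\begin{lemma}\label{lem}
Let $C,D\subseteq B$ and $\delta\in\R^p$. Then
\begin{equation}\label{eq:T}
z^C=\begin{pmatrix}W_{A|F}(\dt_A-\xi_A)\\ \delta^F_C-\xi_C\\ \delta^F_U
\end{pmatrix}=T_C(\dt-\xi),\qquad
T_C=\begin{pmatrix}
W_{A|F}&0&0\\
W_{C|U}^{-1}W_{CA|U}&I_{|C|}&0\\
W_{U|C}^{-1}W_{UA|C}&0&I_{|U|}
\end{pmatrix},
\end{equation}
with blocks in the order $A,C,U$. Moreover,
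\begin{align}
Q(\delta)-Q(\delta^{(C)})
&=\tfrac12\|\delta-\delta^{(C)}\|_W^2-\sum_{j\in A}z^C_j(\delta_j-\xi_j),
\label{eq:square}\\
\|\delta^{(C)}-\delta^{(D)}\|_W^2&=\sum_{j\in C\triangle D}z^C_jz^D_j.
\label{eq:pair}
\end{align}
\end{lemma}

Define the orthant $O_C=\{y\in\R^p:y_A\leq0,\ y_C>0\}$. Viewing $z^C$ as a
function of $s$, let $R_C=\{s\in\R^p:z^C\in O_C\}$. By \eqref{eq:T}, these are
the sets $R_C$ of \cite{lbs}. Membership of $R_C$ amounts to $b$ sign checks,
and the checks that fail form the set
\begin{equation}\label{eq:N}
\mathcal{N}(C)=\{j\in C:z^C_j\leq0\}\cup\{j\in A_C:z^C_j>0\}.
\end{equation}
If $\mathcal{N}(C)=\mathcal{N}(D)$, then no term on the right of
\eqref{eq:pair} is positive, and this forces $C=D$. So $\mathcal{N}$ permutes
$\mathcal{P}(B)$, which leads to the following theorem.

\begin{theorem}[\citealp{lbs}, Theorem 2.1]\label{thm:blocks}
The sets $\{R_C\}_{C\in\mathcal{P}(B)}$ partition $\R^p$. The function $Q$ has
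a unique minimiser over $\mathcal{C}_\xi$, namely
\begin{equation}\label{eq:blocks}
\dhat=\sum_{C\in\mathcal{P}(B)}
\begin{pmatrix}\xi_{A_C}\\ \delta^{F_C}\end{pmatrix}
I\big[\delta^{F_C}_C>\xi_C\big]\,
I\big[W_{A_C|F_C}(\dt_{A_C}-\xi_{A_C})\leq0\big]
=\sum_{C\in\mathcal{P}(B)}\delta^{(C)}I(s\in R_C).
\end{equation}
\end{theorem}

\begin{example}
Take $p=b=2$, $\xi=0$, $W_{11}=W_{22}=2$, $W_{12}=1$ and $s=(2,10)$, so that
$\dt=(2,-6)$. The four faces give
\[
\begin{array}{ccccc}
\toprule
C&\emptyset&\{1\}&\{2\}&\{1,2\}\\
\midrule
\delta^{(C)}&(0,0)&(-1,0)&(0,-5)&(2,-6)\\
z^C&(-2,-10)&(-1,-9)&(3,-5)&(2,-6)\\
\mathcal{N}(C)&\emptyset&\{1\}&\{1,2\}&\{2\}\\
\bottomrule
\end{array}
\]
Each subset occurs once in the last row, and the empty set picks out
$\dhat=(0,0)$. For $C=\{1\}$ and $D=\{2\}$, identity \eqref{eq:pair} reads
$42=-3+45$.
\end{example}

\begin{remark}
The standard argument characterises $\dhat$ by a necessary and sufficient
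condition. We keep only the easy half, sufficiency, which is visible in
\eqref{eq:square}. Existence and necessity are the two parts that call for
analysis, and the count replaces both. In particular, there is no second
partition, defined through the active set of $\dhat$, to be matched with
$\{R_C\}$.
\end{remark}

\subsection{Asymptotic distribution of the estimator}\label{sec:asym}

Substituting \eqref{eq:blocks} into Assumption \ref{ass}(a) gives the first
order expansion.

\begin{theorem}[\citealp{lbs}, Theorem 2.2]\label{thm:exp}
Under Assumption \ref{ass}(a),
\[
\that_L-\theta_0=\sum_{C\in\mathcal{P}(B)}
\begin{pmatrix}\xi_{A_C}\\ \delta^{F_C}\end{pmatrix}I(s\in R_C)
+o_p(n^{-1/2}).
\]
\end{theorem}

The limit law involves two families of distributions. We parametrise them as
in \cite{lbs}, leaving out the subscripts that record dimensions.

\begin{definition}\label{def}
Let $\phi(\cdot;\Omega)$ and $\Phi(\cdot;\Omega)$ be the density and
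distribution function of $N(0,\Omega)$. For $(X_1,X_2)\sim N(0,\Gamma)$ let
$\Phi^*(x_1,x_2;\Gamma)=\pr(X_1\leq x_1,X_2>x_2)$. The truncated skew-normal
$tSN(\zeta_1,\zeta_2,G,\Omega,\Gamma)$ and the two-sided skew-normal
$SN(\zeta_1,\zeta_2,G_1,G_2,\Omega,\Gamma)$ have densities proportional,
respectively, to
\[
\phi(y;\Omega)\,\Phi(\zeta_1-Gy;\Gamma)\,I(y>\zeta_2)
\qquad\text{and}\qquad
\phi(y;\Omega)\,\Phi^*(\zeta_1-G_1y,\zeta_2-G_2y;\Gamma).
\]
\end{definition}

The matrix $T_C$ is block triangular with positive definite diagonal blocks,
so $V_C=T_C\Sigma T_C^\top$ is positive definite. Let $Y^C\sim N(0,V_C)$ and
$\pi_C=\pr(Y^C\in O_C)$, which is positive because $O_C$ has interior points.
Let $f^{F_C}$ be the law of $Y^C_{F_C}$ given $Y^C\in O_C$, and let
$m_{A_C}(0)$ be the point mass at the origin of $\R^{|A_C|}$.

\begin{theorem}\label{thm:clt}
Suppose that Assumption \ref{ass} holds and $\xi=0$.
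\begin{itemize}
\item[(i)] For each $C\subseteq B$,
\[
\sqrt{n}\,\big(W_{A|F}\dt_A,\ \delta^F_C,\ \delta^F_U\big)
=\sqrt{n}\,T_C\dt\Dcon N(0,V_C).
\]
Further, $\pr(s\in R_C)\to\pi_C$, and the law of $\sqrt{n}\,\delta^{F}$ given
$s\in R_C$ converges weakly to $f^{F_C}$.
\item[(ii)] The estimator has the limit
\[
\sqrt{n}\,(\that_L-\theta_0)\Dcon
\sum_{C\in\mathcal{P}(B)}\pi_C\;m_{A_C}(0)\otimes f^{F_C}.
\]
\item[(iii)] Fix $C$ and write $V=V_C$. For every nonempty $K\subseteq F$, the
marginal $f^{F_C}_K$ of $f^{F_C}$ on the coordinates $K$ has density
\begin{equation}\label{eq:density}
\frac{\phi(y;V_{KK})}{\pi_C}\,
\Phi^*\big(-V_{AK}V_{KK}^{-1}y,\ -V_{C\setminus K,K}V_{KK}^{-1}y;\
V_{(B\setminus K)|K}\big)\,I(y_{C\cap K}>0),
\end{equation}
where the factor $\Phi^*$ is one if $B\subseteq K$. In particular,
\begin{align*}
f^{F_C}_C&=tSN\big(0,0,V_{AC}V_{CC}^{-1},V_{CC},V_{A|C}\big),\\
f^{F_C}_U&=SN\big(0,0,V_{AU}V_{UU}^{-1},V_{CU}V_{UU}^{-1},V_{UU},V_{B|U}\big).
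\end{align*}
\end{itemize}
\end{theorem}

Parts (i) and (ii), with the cases $K=C$ and $K=U$ of (iii), contain Theorem
2.3 of \cite{lbs}. The choice $K=F$ gives the joint density of the constrained
and unconstrained coordinates on a face, and $K=\{j\}$ gives that of a single
coordinate. Formula \eqref{eq:density} is an instance of the selection
densities of \cite{abg}.

\subsection{Case that the parameter is close to the boundary}\label{sec:near}

Since Theorem \ref{thm:blocks} holds for every $\xi$, moving $\theta_0$ a
distance of order $n^{-1/2}$ from the boundary only shifts the mean of $Y^C$.
The approximation in Section 2.4 of \cite{lbs} then takes the form of a limit
theorem.

\begin{corollary}\label{cor:near}
Let $\theta_0$ depend on $n$ in such a way that $-\sqrt{n}\,\xi\to h\in\R^p$,
and let Assumption \ref{ass} hold along this sequence. Then
$\sqrt{n}(\that_L-\theta_0)+h$ converges in distribution to the mixture in
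Theorem \ref{thm:clt}(ii), with $\pi_C$ and $f^{F_C}$ computed from
$Y^C\sim N(T_Ch,V_C)$.
\end{corollary}

\section{The quasi log-likelihood ratio}\label{sec:LR}

Identity \eqref{eq:square} also evaluates the difference in loss between any
two nested faces.

\begin{corollary}\label{cor:LR}
If $D\subseteq C\subseteq B$ and $J=C\setminus D$, then
\[
2\{Q(\delta^{(D)})-Q(\delta^{(C)})\}=(z^C_J)^\top W_{J|F_D}\,z^C_J .
\]
\end{corollary}

Suppose that $s\in R_C$, so that $\dhat=\delta^{(C)}$, and note that
$\dt=\delta^{(B)}$. The pairs $\emptyset\subseteq C$ and $C\subseteq B$ give
\begin{align*}
2\{Q(\delta^{(\emptyset)})-Q(\dhat)\}
&=(\delta^F_C-\xi_C)^\top W_{C|U}(\delta^F_C-\xi_C),\\
2\{Q(\dhat)-Q(\dt)\}&=(\dt_A-\xi_A)^\top W_{A|F}(\dt_A-\xi_A).
\end{align*}
Multiplied by $n$, the left sides are the usual quadratic approximations to
the quasi log-likelihood ratios for the null hypotheses $\theta_B=0$ (under
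which $\xi=0$) and $\theta_B\geq0$. The quadratic forms in Theorems 3.1 and 3.2
of \cite{lbs} are therefore two cases of one formula.

\appendix

\section{Proof of results in Section \ref{sec:closed}}

\begin{proof}[Proof of Lemma \ref{lem}]
Put $v=\dt-\delta^{(C)}$, so that $Wv=-s-W\delta^{(C)}$. By \eqref{eq:fit} and
\eqref{eq:z},
\begin{equation}\label{eq:v}
(Wv)_F=0,\qquad z^C_A=(Wv)_A,\qquad z^C_F=\delta^F-\xi_F .
\end{equation}
Expanding the square gives
\[
Q(\delta)-Q(\delta^{(C)})
=\tfrac12\|\delta-\delta^{(C)}\|_W^2-(\delta-\delta^{(C)})^\top Wv,
\]
which is \eqref{eq:square}, by \eqref{eq:v} and $\delta^{(C)}_A=\xi_A$.

Now take $\delta=\delta^{(D)}$. Then $\delta_j-\xi_j$ is $z^D_j$ for $j\in D$
and zero for $j\in B\setminus D$, so the sum in \eqref{eq:square} is
$\sum_{j\in D\setminus C}z^C_jz^D_j$. Adding the same equation with $C$ and $D$
interchanged gives \eqref{eq:pair}.

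It remains to write $z^C$ in terms of $\dt$. If a vector $x$ satisfies
$(Wx)_K=0$, and $L=[p]\setminus K$, then $x_K=-W_{KK}^{-1}W_{KL}x_L$ and hence
\begin{equation}\label{eq:elim}
(Wx)_J=W_{JL|K}\,x_L\qquad\text{for }J\subseteq L .
\end{equation}
Apply this to $x=v$ with $(J,K)=(A,F)$, $(C,U)$ and $(U,C)$ to obtain
\[
z^C_A=W_{A|F}v_A,\qquad
0=W_{CA|U}v_A+W_{C|U}v_C,\qquad
0=W_{UA|C}v_A+W_{U|C}v_U .
\]
Since $v_A=(\dt-\xi)_A$ and $z^C_F=(\dt-\xi)_F-v_F$, these are the three rows
of \eqref{eq:T}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blocks}]
Fix $s\in\R^p$ and suppose that $\mathcal{N}(C)=\mathcal{N}(D)$. For
$j\in C\setminus D$, definition \eqref{eq:N} shows that $z^C_j\leq0$ if and only
if $z^D_j>0$, and symmetrically for $j\in D\setminus C$. Thus
\begin{equation}\label{eq:one}
\text{for each }j\in C\triangle D,\text{ exactly one of }z^C_j,\ z^D_j
\text{ is strictly positive.}
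\end{equation}
The right side of \eqref{eq:pair} is therefore at most zero, so
$\delta^{(C)}=\delta^{(D)}$. Then $z^C=z^D$ by \eqref{eq:z}, and \eqref{eq:one}
forces $C\triangle D=\emptyset$.

Hence $\mathcal{N}$ is an injection of the finite set $\mathcal{P}(B)$ into
itself, and so a bijection. Exactly one $C$ has $\mathcal{N}(C)=\emptyset$; in
other words, $s$ lies in exactly one $R_C$.

For this $C$ we have $\delta^{(C)}\in\mathcal{C}_\xi$, because $z^C_C>0$. As
$z^C_A\leq0$, identity \eqref{eq:square} gives
$Q(\delta)\geq Q(\delta^{(C)})+\frac12\|\delta-\delta^{(C)}\|_W^2$ for all
$\delta\in\mathcal{C}_\xi$. So $\delta^{(C)}$ is the unique minimiser, which
with \eqref{eq:T} is \eqref{eq:blocks}.
\end{proof}

\section{Proof of results in Sections \ref{sec:asym} and \ref{sec:near}}

We use two standard facts \citep[Chapter 2]{vdv}. If $X_n\Dcon X$, then
$X_n+o_p(1)\Dcon X$. Also $\Ex[g(X_n)]\to\Ex[g(X)]$ for every bounded
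measurable $g$ that is almost surely continuous at $X$.

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Fix $C$ and write $Y=Y^C$. By \eqref{eq:T} and Assumption \ref{ass}(b),
$\sqrt{n}\,z^C\Dcon Y$, which is the first claim in (i). The event
$\{s\in R_C\}$ is $\{\sqrt{n}\,z^C\in O_C\}$, and on it $\dhat=(0_A,z^C_F)$ by
Theorem \ref{thm:blocks}. The boundary of $O_C$ lies in the coordinate
hyperplanes, which the nondegenerate Gaussian $Y$ almost surely avoids. So for
every bounded continuous $\psi:\R^p\to\R$,
\begin{equation}\label{eq:limit}
\Ex\big[\psi(\sqrt{n}\,\dhat)\,I(s\in R_C)\big]\longrightarrow
\Ex\big[\psi(0_A,Y_F)\,I(Y\in O_C)\big]
=\pi_C\int\psi(0_A,y)\,f^{F_C}(dy).
\end{equation}
Taking $\psi=1$ gives $\pr(s\in R_C)\to\pi_C>0$, and dividing \eqref{eq:limit}
by this probability completes (i). Summing \eqref{eq:limit} over the partition
$\{R_C\}$ shows that $\sqrt{n}\,\dhat$ converges to the mixture in (ii). By
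Assumption \ref{ass}(a), so does $\sqrt{n}(\that_L-\theta_0)$.

For (iii), Bayes' formula gives the density of $Y_K$ conditional on
$Y\in O_C$ as
\[
\pi_C^{-1}\,\phi(y;V_{KK})\,
\pr\big(Y_A\leq0,\ Y_{C\setminus K}>0\mid Y_K=y\big)\,I(y_{C\cap K}>0).
\]
Given $Y_K=y$, the vector $Y_{B\setminus K}=(Y_A,Y_{C\setminus K})$ is Gaussian
with mean $V_{B\setminus K,K}V_{KK}^{-1}y$ and variance
$V_{(B\setminus K)|K}$. This yields \eqref{eq:density}. Setting $K=C$ and $K=U$
gives the two forms in Definition \ref{def}, with the stated parameters.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:near}]
Now $\sqrt{n}\,z^C=T_C(\sqrt{n}\,\dt-\sqrt{n}\,\xi)\Dcon N(T_Ch,V_C)$, and
$\dhat-\xi=(0_A,z^C_F)$ when $s\in R_C$. Hence \eqref{eq:limit} holds with
$\dhat-\xi$ in place of $\dhat$ and $Y\sim N(T_Ch,V_C)$. Sum over $C$ and use
$\sqrt{n}(\that_L-\theta_0)+h=\sqrt{n}(\dhat-\xi)+o_p(1)$.
\end{proof}

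\section{Proof of the result in Section \ref{sec:LR}}

\begin{proof}[Proof of Corollary \ref{cor:LR}]
Let $x=\delta^{(C)}-\delta^{(D)}$. Since $D\subseteq C$, we have $x_{A_C}=0$,
and \eqref{eq:square} gives $2\{Q(\delta^{(D)})-Q(\delta^{(C)})\}=x^\top Wx$.
By \eqref{eq:v} for $C$ and for $D$, we also have $x_J=z^C_J$ and
$(Wx)_{F_D}=0$. The sets $A_C$, $J$ and $F_D$ partition $[p]$, so
\eqref{eq:elim} with $K=F_D$ gives
$x^\top Wx=x_J^\top(Wx)_J=x_J^\top W_{J|F_D}\,x_J$.
\end{proof}

\end{document}
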